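# Deciding Boolean Separation Logic with Unguarded Negation over Narrow Inductive Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantifier-free separation logic, under its standard semantics, in which negation is unguarded and nests freely with separating conjunctions. Magic wands are allowed when their antecedents are guarded and contain no inductive predicates. With general inductive predicates of bounded treewidth, this logic is known to be undecidable. We prove that it has a small-model property, and is decidable, for every *narrow* library of such predicates. Narrowness is a decidable condition that covers singly-linked, doubly-linked and nested lists, skip lists of fixed height, and trees. For fixed narrow libraries, we prove an effective dichotomy: either polynomial models suffice and satisfiability is PSPACE-complete, or exponential models are needed and satisfiability is NEXPTIME-complete. In particular, adding the constant $\mathsf{true}$ to the boolean separation logic of Dacík, Rogalewicz, Vojnar and Zuleger makes it NEXPTIME-complete.

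## 1 Introduction

Separation logic (SL) [16] combines classical connectives, the separating conjunction $*$, and inductive predicates that describe data structures. Decision procedures rarely support all three together. When inductive predicates are present, negation is usually forbidden, kept outside separating conjunctions, or *guarded*, that is, restricted to the form $\varphi\land\neg\psi$ in a logic without $\mathsf{true}$.

The *boolean separation logic* (BSL) of Dacík, Rogalewicz, Vojnar and Zuleger [7] takes the last route. It has predicates $\mathsf{sls}$, $\mathsf{dls}$ and $\mathsf{nls}$ for singly-linked, doubly-linked and nested lists. Its satisfiable formulae have models of linear size, which leads to an efficient translation to SMT. The guards are essential to the argument because they make every model a disjoint union of predicate instances.

In this paper, we remove the guards and admit user-defined predicates. The resulting logic can describe structures that overlap. For example, if $\alpha_x$ and $\alpha_y$ describe nested lists starting at $x$ and $y$, then
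$$(\alpha_x*\mathsf{true})\land(\alpha_y*\mathsf{true})\land\neg(\alpha_x*\alpha_y*\mathsf{true})$$
says that both lists are present and share a cell. Two nested lists can visit their shared cells in unrelated orders, so such overlays have unbounded treewidth. Neither the decomposition of [7] nor the reduction to tree automata in [11] applies to them directly. We also admit magic wands with guarded, predicate-free antecedents, such as the one in the precondition $x\mapsto y*(x\mapsto z\mathbin{-\!\!*}\varphi)$ of a pointer update.

*Contributions.* We work with finite *libraries* of predicates that are definable in monadic second-order logic (MSO) and have bounded treewidth. Their cells must be reachable from their parameters, and only parameters may dangle. The definitions of [11] have these properties. We introduce two decidable conditions on libraries, *narrowness* and *thinness*, and prove the following.

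1. For every narrow library, a satisfiable formula $\varphi$ with $n$ variables has a model of size $|\varphi|^3\cdot2^{O(n\log n)}$. The main step is an *unsharing* construction, which removes all but boundedly many of the places where structures merge without changing the truth of $\varphi$.
2. For a fixed narrow library, satisfiability is PSPACE-complete if the library is thin and NEXPTIME-complete otherwise. Polynomial models suffice exactly in the first case.
3. BSL with $\mathsf{true}$ is NEXPTIME-complete, even without wands. Without $\mathsf{nls}$, it is PSPACE-complete. Likewise, binary trees give NEXPTIME-completeness, while binary trees with parent pointers give PSPACE-completeness.
4. Narrowness cannot be dropped: satisfiability is undecidable for one fixed thin library.

*Related work.* Without inductive predicates, quantifier-free SL is PSPACE-complete [5] and is supported in SMT [15]. The closest positive result is due to Demri, Lozes and Mansutti [9]. They prove PSPACE-completeness for unguarded negation, $*$ and list segments over heaps with one field, and undecidability when unrestricted wands are added. They also ask which fragments combining boolean connectives, wands and general recursive predicates can be decided.

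For user-defined predicates, Iosif, Rogalewicz and Šimáček [11] decide entailments between symbolic heaps. Matheja, Pagel and Zuleger [12] decide the guarded logic and show that dropping the guards makes it undecidable. Pagel and Zuleger [13] obtain decidability with unguarded negation by changing the meaning of $*$. Piskac, Wies and Zufferey [14] handle trees, but not negation below $*$. To the best of our knowledge, decidability with unguarded negation below the standard $*$ was not known even for nested lists or binary trees.

Several of our tools are borrowed. Counting indistinguishable cells up to a threshold goes back to [5] and is central to [9]. Our last shrinking step is graph reduction [1] in the form of protrusion replacement [3]. Reading the removal of a cell as a modality appears in [8]. Our undecidability proof follows the idea of [12] of laying two structures over a common list.

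## 2 Preliminaries

*Heaps.* Fix an infinite set $\mathsf{Loc}$ of locations and a finite set $\mathsf{Field}$ of fields containing $\mathsf n$. A *heap* is a finite partial function $h:\mathsf{Loc}\rightharpoonup(\mathsf{Field}\rightharpoonup\mathsf{Loc})$. Its *cells* are the elements of $\mathrm{dom}(h)$. If $h(u)(\mathsf f)=v$ for some field $\mathsf f$, we write $u\to v$ and call $u$ a *predecessor* of $v$ and $v$ a *successor* of $u$. The set $\mathrm{locs}(h)$ consists of the cells and their successors. Its elements that are not cells are *dangling*. We write $h|_D$ for restriction and $\uplus$ for disjoint union.

*Structures.* For a tuple $\bar z$ of locations, $[h,\bar z]$ is the relational structure with universe $\mathrm{locs}(h)\cup\bar z$, a unary relation for the cells, a binary relation for each field, and constants for $\bar z$. We write $\equiv_q$ for agreement on all MSO sentences of quantifier rank at most $q$. All structures are finite. We use the following standard facts [2, 6].

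- **(F1)** Given an MSO sentence $\theta$ and a number $w$, it is decidable whether $\theta$ has a model of treewidth at most $w$. For fixed $\theta$ and $w$, one can test in polynomial time whether a given structure is such a model.
- **(F2)** Given $w$ and an MSO formula $\theta(X,Y)$, the pairs $(|X|,|Y|)$ arising from solutions in structures of treewidth at most $w$ form a computable semilinear set.
- **(F3)** For each signature, $\equiv_q$ has finitely many classes, and sentences defining them are computable. Moreover, $\equiv_q$ is compatible with gluing. Let a structure with constants for a set $Y$ be a union of structures $B_i$ that pairwise meet only in $Y$. Give $B_i$ constants for $B_i\cap Y$, and replace it by a $\equiv_q$-equivalent structure whose other elements are fresh. Then the new union is $\equiv_q$-equivalent to the old one.

## 3 Separation Logic

*Libraries.* A *predicate* $P$ of arity $k$ is an isomorphism-closed class of pairs $(g,\bar a)$, called *instances*. Here $g$ is a heap and $\bar a=(a_0,\dots,a_k)$ is a tuple of locations, called *parameters*. The parameter $a_0$ stands for $\mathsf{nil}$ and is not a cell.

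**Definition 1 (Library).** A *library* is a finite set $\Lambda$ of predicates, given by a number $w$ and MSO sentences $\theta_P$, such that:

- **(L1)** every cell of an instance is reachable from a parameter;
- **(L2)** every dangling location of an instance is a parameter;
- **(L3)** $(g,\bar a)\in P$ iff $[g,\bar a]\models\theta_P$, and every instance has treewidth at most $w$.

Progressing, connected and established inductive definitions yield libraries [11], and so do the three predicates of BSL. We count $x=y$, $x\ne y$ and $x\mapsto\langle\mathsf f_i:y_i\rangle_{i}$ among the predicates of every library. As in [7], the first two hold only on the empty heap, and the third describes one cell with exactly the listed fields.

*Syntax.* An *atom* $\alpha$ is a predicate of $\Lambda$ applied to variables, one of which may be the distinguished variable $\mathsf{nil}$. The *flat* formulae $\beta$ and the formulae $\varphi$ are given by
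$$\begin{aligned}
\beta&::=x=y\mid x\neq y\mid x\mapsto\langle\mathsf f_i:y_i\rangle_i\mid\beta*\beta\mid\beta\land\beta\mid\beta\lor\beta\mid\beta\land\neg\beta,\\
\varphi&::=\alpha\mid\mathsf{true}\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi*\varphi\mid\beta\mathbin{-\!\!*}\varphi.
\end{aligned}$$
We use the derived boolean connectives and write $\mathsf{emp}$ for $\mathsf{nil}=\mathsf{nil}$. The satisfiability problem is denoted by $\mathsf{SAT}(\Lambda)$.

*Semantics.* A *model* $(s,h)$ consists of a stack $s$, mapping variables to locations, and a heap $h$ with $s(\mathsf{nil})\notin\mathrm{dom}(h)$. The boolean connectives are classical, and:

- $(s,h)\models P(x_1,\dots,x_k)$ iff $(h,(s(\mathsf{nil}),s(x_1),\dots,s(x_k)))\in P$;
- $(s,h)\models\varphi_1*\varphi_2$ iff $h=h_1\uplus h_2$ for some $h_1,h_2$ with $(s,h_i)\models\varphi_i$;
- $(s,h)\models\beta\mathbin{-\!\!*}\varphi$ iff $(s,h\uplus e)\models\varphi$ for every $e$ disjoint from $h$ with $(s,e)\models\beta$.

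A predicate is *precise* if each of its atoms holds on at most one sub-heap of any model.

*Narrow and thin libraries.* Let $g$ be a heap, $M$ a finite set of locations, and $p$ a cell. The *$M$-cone* of $p$ is the least set that contains $p$ and is closed under taking successors outside $M$. An *entry* of the cone is an element of it that has a predecessor outside it. An *$M$-antichain* is a set of cells outside $M$, none of which lies in the $M$-cone of another.

**Definition 2.** Let $g$ range over the instances of a library, and $M$ over the finite sets containing the parameters of $g$. The library is

- *narrow* if there is a constant $c$ such that every $M$-cone in $g$ has at most $c|M|$ entries;
- *thin* if there is a constant $c$ such that every $M$-antichain in $g$ has at most $c|M|$ elements.

Intuitively, cones are the parts of a structure that another structure can share. Narrowness limits the number of places where such a part is entered. Thinness limits the number of parts that can be shared independently.

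**Lemma 1.** *Narrowness and thinness are decidable, and the constants are computable. If a library is not thin, then one of its predicates has instances with arbitrarily large $M$-antichains, where $M$ contains the parameters and has a fixed size.*

In practice, the conditions can be read off a spanning tree.

**Lemma 2.** *Fix $k$. Suppose that the cells of every non-empty instance are spanned by a tree of pointers directed away from its root. Suppose also that, for each subtree, the pointers between cells that have exactly one end in the subtree have at most $k$ targets. The library is narrow if each of these trees satisfies one of the following:*

- *(a) the tree is a path;*
- *(b) every cell other than the root points to its parent;*
- *(c) every pointer outside the tree leads to a parameter or to an ancestor of its source.*

*If each tree satisfies (a) or (b), then the library is also thin.*

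The lemma yields the table below. The structures in the last row are not thin because their one-cell inner lists, or their leaves, form large antichains. Both conditions are preserved by unions of libraries.

| Structures | Case | Narrow | Thin |
|---|---|---|---|
| $\mathsf{sls}$, $\mathsf{dls}$, cyclic lists, skip lists of fixed height | (a) | yes | yes |
| trees with parent pointers, with or without linked leaves | (b) | yes | yes |
| $\mathsf{nls}$, binary trees without parent pointers | (c) | yes | no |

## 4 Small-Model Property

Fix a library, a formula $\varphi$ with $n\ge2$ variables including $\mathsf{nil}$, and a stack $s$ on these variables. Locations in the image $N$ of $s$ are *named*, and the others are *anonymous*. A heap $e$ is *flat* if $\mathrm{locs}(e)\subseteq N$ and $s(\mathsf{nil})\notin\mathrm{dom}(e)$. Flat formulae hold only on flat heaps.

Atoms and $\mathsf{true}$ have *weight* 1. The formulae $\neg\psi$ and $\beta\mathbin{-\!\!*}\psi$ have the weight of $\psi$, and weights add under $\land$ and $*$. We write $t(\psi)$ for the weight of $\psi$ and put $t=t(\varphi)\le|\varphi|$. All constants hidden in $O(\cdot)$ depend only on the library and can be computed from it.

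*Profiles.* We first determine what $\varphi$ can observe in a heap $h$. Write $C_p$ for the $N$-cone of a cell $p$, and $C_A$ for $\bigcup_{a\in A}C_a$. A *pattern* is a triple $(\alpha,A,e)$, where $\alpha$ is an atom of $\varphi$, $A\subseteq N$, and $e$ is a flat heap with no cell in $A$. It *occurs* in $h$ if
$$A\subseteq\mathrm{dom}(h),\qquad C_A\subseteq\mathrm{dom}(h),\qquad(s,\,h|_{C_A}\uplus e)\models\alpha.$$
The component $e$ accounts for cells added by wands.

**Lemma 3.** *Let $D\subseteq\mathrm{dom}(h)$, let $A=D\cap N$, and let $e$ be flat with no cell in $D$. Then $(s,h|_D\uplus e)\models\alpha$ iff $(\alpha,A,e)$ occurs in $h$ and $D=C_A$.*

The set $R$ of *roots* of $h$ is the union of the sets $A$ over all occurring patterns. The *colour* of a cell $v$ is
$$T(v)=\{a\in R\mid v\in C_a\}.$$
A root $a$ has colour $\{a\}$. Colours grow along cones: $v\in C_p$ implies $T(p)\subseteq T(v)$.

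**Definition 3 (Profile).** The *profile* of $h$ consists of its set of named cells, its set of occurring patterns, and, for each colour, the number of anonymous cells of that colour, truncated at $t$.

A separating conjunction may cut the heap anywhere. However, once a cone has lost a cell, it can no longer be used to satisfy an atom. We therefore describe a set $D\subseteq\mathrm{dom}(h)$ by its *summary*
$$\sigma_j(D)=\bigl(D\cap N,\ J,\ \min(j,\,|D\setminus(N\cup C_J)|)\bigr),\qquad J=\{a\in R\mid C_a\subseteq D\}.$$

**Lemma 4.** *Let $h$ and $h'$ have the same profile, and let $\psi$ be a subformula of $\varphi$ outside the antecedents of wands. Let $D\subseteq\mathrm{dom}(h)$ and $D'\subseteq\mathrm{dom}(h')$ satisfy $\sigma_{t(\psi)}(D)=\sigma_{t(\psi)}(D')$. Then, for every flat $e$ with no cell in $D$,*
$$(s,h|_D\uplus e)\models\psi\iff(s,h'|_{D'}\uplus e)\models\psi.$$
*In particular, $(s,h)\models\varphi$ iff $(s,h')\models\varphi$.*

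It remains to realise each profile by a small heap. Call $h$ *trim* if $\mathrm{dom}(h)=C_R$. In a trim heap, all cells have non-empty colours and all dangling locations are named.

**Lemma 5.** *The heap $h|_{C_R}$ is trim. Every trim heap with the same profile as $h|_{C_R}$ can be extended, using at most $n+t+1$ more locations, to a heap with the profile of $h$.*

*Junctions.* A *junction* of a trim heap is an anonymous cell that has a predecessor of a different colour. Junctions are the places where structures merge. To count them, define for cells $p$ and $b$
$$E(p,b)=\{v\in C_p\setminus N\mid v\text{ has a predecessor in }C_b\setminus C_p\}.$$
Below, $c\ge1$ is an integer that witnesses narrowness, and also thinness when that is assumed.

**Lemma 6.** *Let the library be narrow. If a pattern $(\alpha,A,e)$ occurs in a heap, $b\in A$ and $p\in C_A$, then $|E(p,b)|\le cn$. In particular, this bound holds whenever $b\in T(p)$.*

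**Lemma 7.** *If the library is narrow and thin, then a trim heap has at most $c^2n^4$ junctions.*

*Unsharing.* Without thinness, the number of junctions can be unbounded. We would like to give each root a private copy of most of its cone. This must not make a false atom true, and it must not create a colour that $\varphi$ could notice. We therefore mark the cells that have to stay shared.

Let $h$ be trim. A colour is *rare* if fewer than $t$ anonymous cells have it. We mark all roots and the following cells:

- **(M1)** all anonymous cells of each rare colour, and $t$ anonymous cells of each other colour;
- **(M2)** all anonymous successors of roots and of anonymous cells of rare colours;
- **(M3)** for all roots $a$ and $b$, some $cn+1$ elements of $E(a,b)$, or all of them if there are fewer.

We then close the marked set under one rule:

- **(M4)** if $p$ is marked and anonymous and $b\in T(p)$, mark every $v\in E(p,b)$ with $T(v)\neq T(p)$.

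The *blocks* of a cell $v$ are the inclusion-maximal sets among the colours $T(p)$ with $p$ marked and $v\in C_p$. Rule (M4) ensures that the blocks partition $T(v)$. The unshared heap has one copy of $v$ for each block, and that copy is used exactly by the roots in the block.

**Lemma 8 (Unsharing).** *If the library is narrow, then every trim heap has the same profile as a trim heap with at most $t\cdot2^{O(n\log n)}$ junctions.*

*Shrinking.* Each colour class lies inside one instance and so has bounded treewidth. Different classes meet only at named locations and junctions, so they can be reduced separately.

**Lemma 9 (Shrinking).** *Every trim heap with $j$ junctions has the same profile as a trim heap with $O(t(n+j)^2)$ locations.*

**Theorem 1 (Small-model property).** *Let the library be narrow. Every satisfiable formula $\varphi$ with $n$ variables has a model with at most $|\varphi|^3\cdot2^{O(n\log n)}$ locations. If the library is also thin, then $O(|\varphi|\,n^8)$ locations suffice.*

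The proofs for Sections 3 and 4 are in Appendix A.

## 5 Decision Procedure and Complexity

### 5.1 Upper Bounds

The procedure guesses a model within the bound of Theorem 1 and checks it. Trying all splits of an exponentially large heap would take doubly exponential time. Lemma 4 lets us evaluate formulae on summaries instead.

**Lemma 10.** *For a fixed library, $(s,h)\models\varphi$ can be decided in polynomial space. It can also be decided in time $2^{|\varphi|^{O(1)}}\cdot(|\mathrm{locs}(h)|+1)^{O(1)}$.*

**Theorem 2.** *Satisfiability is decidable when a narrow library is given as part of the input. For a fixed narrow library $\Lambda$, the problem $\mathsf{SAT}(\Lambda)$ is in NEXPTIME, and it is in PSPACE if $\Lambda$ is thin.*

### 5.2 Lower Bounds

If a library is not thin, then $m$ instances can overlap in an almost arbitrary Venn diagram. A formula can inspect this diagram by removing one cell and asking which instances survive.

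**Definition 4 (Probes).** Formulae $\delta,\tau_1,\dots,\tau_m$ are *probes of order $m$* if they satisfy two conditions.

- **(P1)** Every model $(s,h)$ of $\delta$ has sets of cells $F_1,\dots,F_m$ such that, for all $D\subseteq\mathrm{dom}(h)$, we have $(s,h|_D)\models\tau_j$ iff $F_j\subseteq D$. The *trace* of a cell $v$ is $\{j\mid v\in F_j\}$.
- **(P2)** For every non-empty family $\mathcal S$ of non-empty subsets of $\{1,\dots,m\}$, there is a model of $\delta$ in which all members of $\mathcal S$ are traces, and every other trace is a singleton or $\{1,\dots,m\}$.

Call a predicate *branching* if its instances contain arbitrarily large sets of cells none of which is reachable from another. The predicates for nested lists and for binary trees are precise and branching.

**Lemma 11.** *A fixed library that is not thin has probes of every order $m$, with $O(m)$ variables and computable in time polynomial in $m$. If it contains a precise branching predicate $P$, then one can take $\tau_j=P(\bar x_j)*\mathsf{true}$ and $\delta=\bigwedge_j\tau_j$.*

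**Theorem 3.** *If $\Lambda$ is not thin, then $\mathsf{SAT}(\Lambda)$ is NEXPTIME-hard. Moreover, there are satisfiable formulae with $O(k)$ variables and size polynomial in $k$ whose models all have at least $4^k$ cells. If $\Lambda$ contains a precise branching predicate, then both claims hold without wands.*

Satisfiability is PSPACE-hard already without inductive predicates and wands [5, 7]. Together with Lemma 1 and Theorems 1–3, this gives our main result.

**Theorem 4 (Dichotomy).** *For every narrow library $\Lambda$, exactly one of the following holds, and it is decidable which.*

1. *$\Lambda$ is thin, satisfiable formulae have models of polynomial size, and $\mathsf{SAT}(\Lambda)$ is PSPACE-complete.*
2. *$\Lambda$ is not thin, models of exponential size are sufficient and sometimes necessary, and $\mathsf{SAT}(\Lambda)$ is NEXPTIME-complete.*

In BSL extended with $\mathsf{true}$, negation is expressible as $\mathsf{true}\land\neg\psi$. The wand-free formulae of Theorem 3 use only the atoms $\mathsf{emp}$ and $\mathsf{nls}(\bar x_j)$, with distinct variables, so they respect the variable sorts of [7].

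**Corollary 1.** *Satisfiability for BSL with $\mathsf{true}$ is NEXPTIME-complete. Without $\mathsf{nls}$, it is PSPACE-complete.*

Since NP $\neq$ NEXPTIME, BSL with $\mathsf{true}$ has no polynomial-time reduction to any SMT theory whose satisfiability problem is in NP.

### 5.3 Limits of Decidability

Unrestricted wands give undecidability already for list segments [9]. The restriction to narrow libraries cannot simply be removed either.

**Theorem 5.** *There is a thin library $\Lambda$ for which $\mathsf{SAT}(\Lambda)$ is undecidable.*

The remaining proofs for this section are in Appendix B.

## 6 Conclusions and Future Work

For narrow libraries, separation logic stays decidable when the guards on negation are removed. The cost depends on how many parts of a structure can be shared independently, and it is always either PSPACE or NEXPTIME.

Our complexity bounds are for fixed libraries. The constants come from MSO types, so a practical procedure would need sharper bounds for specific predicates. We also leave open the status of individual libraries that are not narrow, such as trees with linked leaves and no parent pointers, and the exact dividing line for the wand-free fragment.

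## A Proof of the Small-Model Property

### A.1 Narrow and Thin Libraries

**Proof (Lemma 1).** Elements of $M$ outside the universe of $[g,\bar a]$ do not affect cones, so we may disregard them. Fix a predicate and consider the pairs $(|M|,|Y|)$, where $M$ contains the parameters of an instance and $Y$ is the set of entries of one of its $M$-cones. This condition is MSO-definable. By (L3) and (F2), the pairs form a computable finite union of linear sets.

If some linear set has a period $(0,j)$ with $j>0$, then $|Y|$ is unbounded for a fixed $|M|$, and no constant exists. Otherwise, every non-zero period has a positive first coordinate. So does every base, because $a_0\in M$. The largest ratio of second to first coordinate among these vectors is then a suitable constant.

The same argument with $Y$ ranging over $M$-antichains proves the claims about thinness. ∎

**Proof (Lemma 2).** Let $K$ be the $M$-cone of $p$. By (L2), it consists of cells. Call a tree edge *cut* if exactly one of its ends is in $K$. If $u\to v$ with $u\notin K$ and $v\in K$, then the tree path between $u$ and $v$ contains a cut edge. The pointer then has exactly one end in the subtree below that edge. Thus there are at most $k$ entries per cut edge, and it suffices to show that $O(|M|)$ edges are cut.

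In case (b), the outer end of a cut edge is a successor of its inner end and therefore lies in $M$. Hence at most $(|\mathsf{Field}|+1)|M|$ edges are cut.

In the other cases, call an element of $K$ a *top* if it has no parent in $K$. All tops lie on one branch. This is clear in case (a). In case (c), suppose that $p$ is not in the subtree of a top $u$. A path witnessing $u\in K$ enters this subtree by a pointer whose target is neither in $M$ nor an ancestor of its source. That pointer must be the tree edge into $u$, so the parent of $u$ is in $K$, a contradiction. Hence all tops lie on the branch leading to $p$.

A child of an element of $K$ is in $K$ or in $M$. So an element of $M$ lies between any two consecutive tops, and there are at most $|M|+1$ tops. Every cut edge leads to a top or to an element of $M$, which gives at most $2|M|+1$ cut edges.

Finally, removing $M$ splits the tree into at most $|\mathsf{Field}|\,|M|+1$ components. In cases (a) and (b), an $M$-antichain has at most one cell in each. ∎

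### A.2 Profiles

**Proof (Lemma 3).** The implication from right to left holds by definition. Conversely, $h|_D\uplus e$ is an instance with named parameters. By (L2), every anonymous successor of a cell of $D$ is a cell of this instance, and so lies in $D$. Hence $C_A\subseteq D$.

By (L1), every anonymous $v\in D$ is reached in the instance by a path from a named location. The last named location on this path has an anonymous successor. It is thus not a cell of $e$, and belongs to $A$. Hence $v\in C_A$. So $D=C_A$, and the pattern occurs. ∎

**Proof (Lemma 4).** Say that two numbers *agree up to $j$* if they are equal or both at least $j$. This relation is preserved by sums. Let $A$ and $J$ be the first two components of the common summary. We proceed by induction on $\psi$.

*Atoms.* By Lemma 3, $\alpha$ holds iff $(\alpha,A,e)$ occurs and $D=C_A$. If the pattern occurs, then $A\subseteq R$, and $D=C_A$ holds iff $J=A$ and the third component of the summary is zero. These conditions are the same on both sides.

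*Boolean connectives and wands.* The boolean cases follow because $\sigma_j$ determines $\sigma_i$ for $i\le j$. The models of an antecedent are flat, and a flat heap is disjoint from $h|_D\uplus e$ iff it is disjoint from $h'|_{D'}\uplus e$. We add it to $e$ and apply the induction hypothesis.

*Separating conjunction.* Let $\psi=\psi_1*\psi_2$ and $t_i=t(\psi_i)$. By symmetry, assume that $\psi$ holds on the left, witnessed by $D=D_1\uplus D_2$ and $e=e_1\uplus e_2$. For $S\subseteq J$, let $X_S$ be the set of anonymous $v\in D$ with $T(v)\cap J=S$. Define $X'_S$ likewise.

The sizes of $X_S$ and $X'_S$ agree up to $t_1+t_2$. For $S=\emptyset$, this follows from the summaries. For $S\ne\emptyset$, it follows from the profiles, since all anonymous cells of $h$ with $T(v)\cap J=S$ then lie in $D$, and similarly in $h'$.

We can therefore split $X'_S$ into two parts whose sizes agree with $|X_S\cap D_i|$ up to $t_i$, for $i=1,2$. If $|X_S|=|X'_S|$, copy both sizes. Otherwise, both sets have at least $t_1+t_2$ elements. Then copy the size that is below its threshold, if there is one, and else give the first part $t_1$ cells. Distributing the named cells as in $D$ yields $D'=D'_1\uplus D'_2$.

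A root $a$ satisfies $C_a\subseteq D_i$ iff $a\in J\cap D_i$ and $D_{3-i}$ misses every $X_S$ with $a\in S$. So the summaries of $D_i$ and $D'_i$ have the same second component $J_i$. The set $D_i\setminus(N\cup C_{J_i})$ is the disjoint union of the sets $X_S\cap D_i$ with $S\cap J_i=\emptyset$. Hence $\sigma_{t_i}(D_i)=\sigma_{t_i}(D'_i)$, and the induction hypothesis applies.

For the last claim, take the full domains and $e=\emptyset$. Then $J=R$, and the third component counts the anonymous cells of colour $\emptyset$. ∎

**Proof (Lemma 5).** The named cells of $h|_{C_R}$ are the roots of $h$, and their cones are unchanged. So the same patterns occur, the colours are the same, and the restriction is trim.

Take a trim heap with this profile. Allocate each named cell of $h$ outside $R$ and let it point to one fresh dangling location. No occurring pattern can have such a cell in its set $A$, because its cone contains a dangling location. Then add as many fresh cells pointing to $s(\mathsf{nil})$ as $h$ has anonymous cells of colour $\emptyset$, but at most $t$. The cones of the roots do not change, so the result has the profile of $h$. ∎

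### A.3 Junctions and Unsharing

**Proof (Lemma 6).** The set $N$ contains the parameters of the instance $h|_{C_A}\uplus e$. The $N$-cone of $p$ in this instance is $C_p$, and every element of $E(p,b)$ is an entry of it. For the last claim, take an occurring pattern with $b\in A$. Then $p\in C_b\subseteq C_A$. ∎

**Proof (Lemma 7).** Let $v$ be a junction with a predecessor $u$ such that $T(u)\subsetneq T(v)$. Choose $b\in T(u)$ and $a\in T(v)\setminus T(u)$. The set $C_a\cap C_b$ consists of anonymous cells and is closed under anonymous successors. It contains $v$ but not $u$.

For each pair of distinct roots, fix an inclusion-minimal set $Q_{ab}$ with $C_a\cap C_b=\bigcup_{p\in Q_{ab}}C_p$. It is an $N$-antichain in an instance that contains $h|_{C_b}$, so $|Q_{ab}|\le cn$. We have $v\in E(p,b)$ for some $p\in Q_{ab}$, and $b\in T(p)$. By Lemma 6, there are at most $n^2\cdot cn\cdot cn$ junctions. ∎

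**Proof (Lemma 8).** *Number of marks.* The roots and (M1)–(M3) give $O(t2^n+n^3)$ marked cells. By Lemma 6, rule (M4) marks at most $cn^2$ cells for each $p$. All of them have colours strictly larger than $T(p)$, so every chain of applications has length less than $n$. The number $\mu$ of marked cells is therefore at most $t\cdot2^{O(n\log n)}$.

*The blocks partition $T(v)$.* The blocks of $v$ are non-empty subsets of $T(v)$, and they cover it because the roots are marked. A marked cell has the single block $T(v)$.

Suppose that $T(p)$ and $T(q)$ are distinct blocks of $v$ with a common element $b$, where $p$ and $q$ are marked and $v\in C_p\cap C_q$. The two sets are incomparable, so neither is a singleton. Hence $p$ and $q$ are anonymous, and $q\notin C_p$. A path from $q$ to $v$ through anonymous cells lies in $C_b$, so it enters $C_p$ at some $u\in E(p,b)$. Since $T(u)\supseteq T(p)\cup T(q)$, rule (M4) marks $u$. As $v\in C_u$, this contradicts the maximality of $T(p)$.

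*The new heap.* The cells of $h'$ are the pairs $(v,S)$, where $S$ is a block of $v$. For a root $a$, we identify $(a,\{a\})$ with $a$. The other pairs are distinct anonymous locations.

The cell $(u,S)$ has the same fields as $u$. Pointers to named locations are kept. A pointer to an anonymous $v$ is redirected to $(v,S')$, where $S'$ is the block of $v$ that contains $S$. This block exists: $S=T(p)$ for a marked $p$ with $u\in C_p$, and then $v\in C_p$ as well. It is unique because blocks are disjoint.

For $a\in T(v)$, let $v^a$ be the copy of $v$ whose block contains $a$. If $u\in C_a$ points to an anonymous $v$, then $u^a$ points to $v^a$ by the same field. So the cone of $a$ in $h'$ is
$$C'_a=\{v^a\mid v\in C_a\}.\tag{1}$$

*Patterns are preserved.* Both heaps have $R$ as their set of named cells, so we only need to consider patterns with $A\subseteq R$. There are two cases.

Suppose that $|E(a,b)|>cn$ for some $a,b\in A$. Let $v\in E(a,b)$ be marked, and let $u\in C_b\setminus C_a$ be a predecessor of it. Then $u^b\in C'_b\setminus C'_a$ points to $v^b=v^a$. By (M3), the set $E(a,b)$ computed in $h'$ thus also has more than $cn$ elements. By Lemma 6, no pattern with this set $A$ occurs in either heap.

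Otherwise, all elements of $E(a,b)$ are marked for all $a,b\in A$. Let $v\in C_a\cap C_b$ for distinct $a,b\in A$. A path witnessing $v\in C_b$ starts outside $C_a$ and enters it at some $u\in E(a,b)$. The cell $u$ is marked, $a,b\in T(u)$, and $v\in C_u$. Hence $v^a=v^b$. By (1), the projection $(v,S)\mapsto v$ is then an isomorphism from $h'|_{C'_A}$ to $h|_{C_A}$ that fixes $N$. So the same patterns with this set $A$ occur in both heaps.

It follows that $h'$ has the roots $R$. By (1), it is trim and $(v,S)$ has colour $S$.

*Counts are preserved.* Every marked cell has exactly one copy, of the same colour. By (M1), a colour that is not rare still has at least $t$ anonymous cells, and a rare colour keeps all its cells. It remains to show that a rare colour $S$ gains none.

Suppose that $S$ is a block of some $v$ with $T(v)\ne S$. Write $S=T(p)$ with $p$ marked and $v\in C_p$. On a path witnessing $v\in C_p$, let $u$ be the first cell whose colour is not $S$. Its predecessor is a root or an anonymous cell of colour $S$, so (M2) marks $u$. But $T(u)\supsetneq S$ and $v\in C_u$, contradicting the maximality of $S$. Thus $h$ and $h'$ have the same profile.

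*Number of junctions.* Let $(v,S')$ be a junction with a predecessor $(u,S)$, where $S\subsetneq S'$. Write $S'=T(p)$ with $p$ marked and $v\in C_p$. Since $S$ is a block of $u$, we have $u\notin C_p$. For any $b\in S$, we obtain $b\in T(p)$ and $v\in E(p,b)$. The pair $(p,v)$ determines the junction. By Lemma 6, there are at most $\mu cn^2$ junctions. ∎

### A.4 Shrinking

**Proof (Lemma 9).** Following a path from a root shows that the colour of every cell is the colour of a root or of a junction. So at most $n+j$ colours appear. Let $Z$ consist of $N$, the junctions, and cells chosen as in (M1). Then $|Z|\le(t+1)(n+j)$.

*Choice of the rank.* With constants for $Z$, membership in $N$ and in $Z$ is expressible without quantifiers. Hence "$v\in C_a$" is expressible with a fixed quantifier rank, and so is every boolean combination of such statements. A given flat heap $e$ can be described without quantifiers. The structure of $h|_{C_A}\uplus e$, with any named parameters, is therefore definable inside $[h,Z]$ by formulae of fixed rank, which we can substitute into $\theta_P$.

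So there is a number $q$, depending only on the library, such that each of the following is expressed by a sentence of rank at most $q$:

- (i) the structure represents a heap, and each element is named, a cell, or a successor of a cell;
- (ii) a given pattern occurs;
- (iii) for given $S\subseteq R$, a given constant is a cell that lies in the cones of exactly the roots in $S$;
- (iv) for given $S\subseteq R$, some cell outside $Z$ lies in the cones of exactly the roots in $S$.

The number of constants affects the length of these sentences, but not their rank.

Any structure that is $\equiv_q$-equivalent to $[h,Z]$ thus represents a trim heap with the same named cells, the same patterns, and the same colours on $Z$. It has a cell of colour $S$ outside $Z$ only if $h$ does, and then $Z$ already contains $t$ anonymous cells of colour $S$. Hence it has the profile of $h$. It remains to find a small structure of this kind.

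*Decomposition.* For each colour $S$ that appears, let $h_S$ be the restriction of $h$ to the cells of colour $S$. It is part of an instance, so its treewidth is at most $w$. A location common to two different heaps $h_S$ is named or is a junction, and so lies in $Z$.

Take a rooted tree decomposition of $h_S$ of width at most $w$ in which every node has at most two children. Select its root and, for each $z\in Z\cap\mathrm{locs}(h_S)$, a node whose bag contains $z$. Close the selection under least common ancestors. This selects $O(|Z|)$ nodes. Removing them leaves $O(|Z|)$ connected components, each adjacent to at most two selected nodes.

Let $Y$ be the union of $Z$ and the selected bags of all colours. For each component, call the substructure of $h_S$ induced by its bags a *piece*. An element of a piece that lies in $Y$ or in another piece must lie in an adjacent selected bag. So pieces meet only in $Y$, and each has at most $2w+2$ elements in $Y$. The whole structure is the union of the pieces and of its restriction to $Y$. Both $|Y|$ and the number of pieces are $O(t(n+j)^2)$.

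*Replacement.* Replace each piece, with constants for its elements in $Y$, by a smallest $\equiv_q$-equivalent structure. By (F3), the sizes of these structures are bounded by a constant. The constant is computable: by (F1), we can decide which classes have a member of treewidth at most $w$, and then search for a smallest member of each such class. By (F3), the result is $\equiv_q$-equivalent to $[h,Z]$, and it has $O(t(n+j)^2)$ elements. ∎

**Proof (Theorem 1).** Let $(s,h)\models\varphi$ and restrict $h$ to $C_R$. By Lemma 8, we may assume that the resulting trim heap has at most $t\cdot2^{O(n\log n)}$ junctions. In the thin case, it has $O(n^4)$ junctions by Lemma 7. Shrink it by Lemma 9 and extend it by Lemma 5. The result has the stated size and the profile of $h$, so it satisfies $\varphi$ by Lemma 4. ∎

## B Complexity of Satisfiability

### B.1 Upper Bounds

**Proof (Lemma 10).** By (L3) and (F1), atoms can be checked in polynomial time on any heap. Direct recursion on $\varphi$ enumerates splits and flat extensions one at a time, and so uses polynomial space.

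For the time bound, first test all $|\varphi|\cdot2^{O(n\log n)}$ patterns, and compute the roots and colours. There are at most $4^n(t+1)$ summaries $\sigma_t$. Next, compute the set $\Delta$ of triples
$$\bigl(\sigma_t(D_1\uplus D_2),\ \sigma_t(D_1),\ \sigma_t(D_2)\bigr)$$
over all disjoint $D_1,D_2\subseteq\mathrm{dom}(h)$.

To test a candidate triple, scan the cells of $h$ and assign each to $D_1$, to $D_2$, or to neither. For each of the three sets, record:

- its named cells;
- the roots whose cones contain a cell left out of the set;
- the number, truncated at $t$, of its anonymous cells outside $C_J$, where $J$ is taken from the candidate.

The final record determines whether the assignment realises the candidate. There are $2^{O(n)}(t+1)^3$ records, so dynamic programming finds all reachable ones within the time bound.

By Lemma 4 with $h'=h$, the truth of a subformula on $h|_D\uplus e$ depends only on $\sigma_t(D)$ and $e$. We tabulate it bottom-up over these pairs. Atoms are evaluated as in the proof of Lemma 4. For a wand, we enumerate the flat extensions and check the antecedent on each directly. For $*$, we enumerate the matching triples in $\Delta$ and the splits of $e$. ∎

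**Proof (Theorem 2).** The bound of Theorem 1 is computable from the library, and truth in a given finite model is decidable. This proves the first claim. For a fixed library, guess a model within the bound and apply Lemma 10. In the thin case, this runs in nondeterministic polynomial space, which equals PSPACE. ∎

### B.2 Lower Bounds

**Proof (Lemma 11).** *Overlaying copies.* Let $\mathcal S=\{S_1,\dots,S_K\}$. Take an instance $(g,\bar a)$, a set $M$ containing $a_0$ and all dangling locations, and an $M$-antichain $v_1,\dots,v_K$. Let $B_i$ be the strongly connected component of $v_i$ in the graph of $g$ with $M$ removed. Let $L$ be the union of the $M$-cones of the cells $v_i$, minus all the sets $B_i$.

The antichain property gives two facts: successors of $B_i$ lie in $B_i\cup L\cup M$, and successors of $L$ lie in $L\cup M$. Indeed, if a cell in the cone of $v_i$ points into $B_{i'}$, then $i'=i$ and that cell is in $B_i$.

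For $1\le j\le m$, let $\rho_j$ fix $M$, $L$ and every $B_i$ with $j\in S_i$ pointwise. Let it send every other location $u$ of the instance to a fresh location $(u,j)$. Let $g_0$ be the restriction of $g$ to the cells outside $M$, and put
$$h=\bigcup_j\rho_j(g_0),\qquad F_j=\mathrm{dom}(\rho_j(g_0)).$$
By the two facts, the copies agree on their common cells, so $h$ is a heap. With respect to the sets $F_j$, the cells in $B_i$ have trace $S_i$, those in $L$ have the full trace, and all others have singleton traces.

*Precise branching predicates.* With $\tau_j=P(\bar x_j)*\mathsf{true}$, condition (P1) follows from precision. For (P2), let $M$ consist of $a_0$ and the dangling locations only. Then $g_0=g$, and a sufficiently large antichain exists in some instance because $P$ is branching. Interpret $\mathsf{nil}$ as $a_0$ and $\bar x_j$ as the image of the other parameters under $\rho_j$.

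*The general case.* By Lemma 1, some predicate $P$ has arbitrarily large $M$-antichains, where $M$ contains the parameters and has a fixed size $r$. Let $U$ be the set of successors outside $M$ of cells in $M$. Enumerate $M$, starting with $a_0$, and enumerate $U$. In terms of these enumerations, there are finitely many possibilities for $|U|$, for the tuple $\bar a$, and for the heap $g|_M$. Fix one that comes with arbitrarily large antichains.

Use variables $z_0=\mathsf{nil},z_1,\dots,z_{r-1}$ for $M$ and, for each $j$, a separate tuple $\bar y_j$ for $U$. Let $\alpha$ be the atom of $P$ whose arguments among $\bar z$ name the parameters. Let $\beta_j$ be the separating conjunction of points-to atoms that describes $g|_M$ using $\bar z$ and $\bar y_j$, or $\mathsf{emp}$ if $g|_M$ is empty. Define
$$\tau_j=\beta_j\mathbin{-\!\!*}\bigl((\alpha\land(\beta_j*\mathsf{true}))*\mathsf{true}\bigr),$$
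$$\delta=\bigwedge_{i<i'}(z_i\neq z_{i'}*\mathsf{true})\ \land\ \bigwedge_{i\ge1}\neg\bigl(z_i\mapsto\langle\mathsf n:\mathsf{nil}\rangle\mathbin{-\!\!*}\neg\mathsf{true}\bigr)\ \land\ \bigwedge_j\tau_j.$$

In any model $(s,h)$ of $\delta$, the locations $s(z_i)$ are distinct and are not cells. So $\beta_j$ holds on exactly one heap $e_j$, and $e_j$ is disjoint from $h$. Thus $h|_D$ satisfies $\tau_j$ iff $(s,h|_F\uplus e_j)\models\alpha$ for some $F\subseteq D$. By (L1) and (L2), such an $F$ must be the set of locations outside $s(\bar z)$ that are reachable from $\mathrm{dom}(e_j)$ in $h\uplus e_j$. It is therefore unique, and it exists because $\delta$ implies $\tau_j$. This proves (P1).

For (P2), take the overlay above, interpret $\bar z$ as $M$, and interpret $\bar y_j$ as $\rho_j(U)$. No element of $M$ is a cell of the overlay. Moreover, $h|_{F_j}\uplus e_j=\rho_j(g)$ is an instance with parameters $\bar a$. So $\delta$ holds, and the traces are as required. ∎

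**Proof (Theorem 3).** We reduce from the following NEXPTIME-complete problem [4]. The input is a set of tiles with horizontal and vertical compatibility relations, a number $k\geq1$ in unary, and a word of tiles. The question is whether the $2^k\times2^k$ torus has a tiling whose bottom row begins with that word.

A *record* is a bit string $\mathbf u$ of length $\ell\geq 2$ that encodes a column, a row and a tile. Take probes of order $4\ell$, indexed by triples $(\kappa,i,b)\in\{1,2\}\times\{1,\dots,\ell\}\times\{0,1\}$. Put $S(\kappa,\mathbf u)=\{(\kappa,i,\mathbf u_i)\mid1\le i\le\ell\}$, and define
$$\Diamond\psi=\bigl(\neg\mathsf{emp}\land\neg(\neg\mathsf{emp}*\neg\mathsf{emp})\bigr)*\psi,\qquad\Box\psi=\neg\Diamond\neg\psi,$$
$$\mathsf{rec}_\kappa=\bigwedge_i(\tau_{\kappa,i,0}\leftrightarrow\neg\tau_{\kappa,i,1}),\qquad\mathsf{intact}_\kappa=\bigwedge_{i,b}\tau_{\kappa,i,b}.$$
The formula $\Diamond\psi$ says that $\psi$ holds after some single cell is removed. By (P1), after cells are removed from a model of $\delta$, the formula $\tau_j$ fails exactly when $j$ lies in one of their traces.

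Consider a model of
$$\delta\land\Box(\mathsf{rec}_1\to\mathsf{intact}_2)\land\Box(\mathsf{rec}_2\to\mathsf{intact}_1).\tag{2}$$
Removing one cell makes $\mathsf{rec}_\kappa$ true iff its trace is $S(\kappa,\mathbf u)$ for some $\mathbf u$. Let $W_\kappa$ be the set of records that arise in this way.

Suppose that a cell with trace $S(1,\mathbf u)$ has been removed. This affects no probe with $\kappa=2$. So removing a second cell makes $\mathsf{rec}_2$ true iff its trace is some $S(2,\mathbf v)$. The bits $\mathbf u_i$ and $\mathbf v_i$ are then the truth values of $\neg\tau_{1,i,1}$ and $\neg\tau_{2,i,1}$. The same holds when the two cells are removed in the opposite order.

For a propositional formula $\chi(\mathbf u,\mathbf v)$, let $\hat\chi$ be the result of substituting these formulae for the bits. In models of (2), we obtain the following translations.

| Formula | Meaning |
|---|---|
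| $\Diamond\,\mathsf{rec}_1$ | $W_1\ne\emptyset$ |
| $\Box(\mathsf{rec}_1\to\Diamond(\mathsf{rec}_2\land\hat\chi))$ | $\forall\mathbf u\in W_1\ \exists\mathbf v\in W_2.\ \chi$ |
| $\Box(\mathsf{rec}_2\to\Diamond(\mathsf{rec}_1\land\hat\chi))$ | $\forall\mathbf v\in W_2\ \exists\mathbf u\in W_1.\ \chi$ |
| $\Box(\mathsf{rec}_1\to\Box(\mathsf{rec}_2\to\hat\chi))$ | $\forall\mathbf u\in W_1\ \forall\mathbf v\in W_2.\ \chi$ |

Conjoin (2) with formulae of these forms stating that:

1. $W_1=W_2\neq\emptyset$;
2. for every record in this set, there is one in the next column of the same row and one in the next row of the same column, modulo $2^k$;
3. all tile codes are valid and agree with the initial word;
4. records at the same position carry the same tile, and records at adjacent positions carry compatible tiles.

Equality and increment of binary numbers have propositional formulae of polynomial size, so the reduction is polynomial.

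In a model, items 1 and 2 put a record at every position, and items 3 and 4 make these records a tiling. Conversely, given a tiling, apply (P2) to the sets $S(\kappa,\mathbf u)$ for its records $\mathbf u$ and $\kappa=1,2$. Since $\ell\ge2$, a singleton or full trace makes neither $\mathsf{rec}_\kappa$ true. So (2) holds, and $W_1=W_2$ is the set of records of the tiling.

With a single tile that is compatible with itself, the formula is satisfiable and has $O(k)$ variables. Each of its models has at least $4^k$ different traces, and hence at least $4^k$ cells. Finally, wands appear only inside the probes, so the last claim follows from Lemma 11. ∎

### B.3 Undecidability

**Proof (Theorem 5).** There are fixed pairs $(u_1,v_1),\dots,(u_r,v_r)$ of non-empty words for which the following is undecidable: given a word $\gamma=\gamma_1\cdots\gamma_m$, are there indices $i_1,\dots,i_k$, with $k\ge1$, such that
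$$\gamma\,u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}\,?\tag{3}$$
This is the standard reduction to the modified Post correspondence problem [10], applied to a universal machine. In that reduction, only the initial pair depends on the input.

Take one field for each letter and each index. A list cell *carries* a symbol if it has the field $\mathsf n$, the field of that symbol pointing to $\mathsf{nil}$, and no other field. An instance of $P_u(x,y,z)$ consists of three disjoint, non-empty lists ending in $\mathsf{nil}$:

- the list from $y$ carries a sequence $i_1\cdots i_k$;
- the list from $z$ carries the word $u_{i_1}\cdots u_{i_k}$;
- the list from $x$ has $k$ cells, and its $j$-th cell has two further fields, pointing to the cell for $i_j$ and to the first cell of the factor $u_{i_j}$.

Define $P_v$ in the same way from the words $v_i$.

Conditions (L1) and (L2) are immediate. The factors have bounded length, so their alignment can be checked in MSO. Scanning the three lists together, factor by factor, gives a path decomposition of bounded width. Hence (L3) holds. Every instance is covered by three directed paths, so an $M$-antichain has at most $|M|+3$ elements, and the library is thin.

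Now consider the formula
$$(P_u(x,y,z_m)*\mathsf{true})\ \land\ (P_v(x',y,z_0)*\mathsf{true})\ \land\ \bigwedge_{j=1}^m\bigl(z_{j-1}\mapsto\langle\mathsf n:z_j,\ \gamma_j:\mathsf{nil}\rangle*\mathsf{true}\bigr).$$
In any model, both instances read the same sequence of indices from $y$. The list from $z_0$ carries $\gamma$ followed by the word carried by the list from $z_m$. So (3) holds.

Conversely, a solution of (3) yields a model made of one list for the common word, one list for the indices, and two separate lists starting at $x$ and $x'$. ∎
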